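\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof and the Sharp Constant for Threshold Policies in Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-state partially observable restless bandit in which playing an arm discloses its state and resting it discloses nothing. Krishna, Meshram and Kaza gave a condition under which the activation advantage is monotone in the belief, so that a threshold policy is optimal. Their argument combines Lovejoy's monotonicity theorem, total positivity and a separate Lipschitz estimate. We replace all three by one elementary inequality and one induction. As printed, their theorem contains a factor $1/2$ that makes it false. We give a three-state counterexample, prove the theorem with the factor $1$, and show that no smaller factor is valid. The proof needs only first-order stochastic dominance. It also gives their birth--death theorem exactly as stated.
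\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a controller shares a limited number of activations among independent Markov chains, called arms, which keep moving whether or not they are played. Whittle's approach \cite{Whittle} replaces the budget by a subsidy $\lambda$ for resting and treats each arm separately. The analysis of a single arm usually begins by asking whether a threshold policy is optimal.

We study this question when an arm has $M$ hidden states and is observed only when played. Decisions then depend on a belief $\omega$ in a simplex. Let $\Delta_\lambda(\omega)$ be the advantage of playing over resting, and let $\delta(\omega)$ be the corresponding difference of immediate rewards. The main result of Krishna, Meshram and Kaza \cite[Theorem~1]{KMK} assumes nondecreasing rewards, nondecreasing reward differences, and transition matrices that are totally positive of order two (TP2). It asserts that $\Delta_\lambda(\omega)\ge\Delta_\lambda(\omega')$ whenever $\omega$ dominates $\omega'$ in the monotone likelihood ratio (MLR) order and
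\begin{equation}
\delta(\omega)-\delta(\omega')\ \ge\ \theta\,\beta c_0L_V\|\omega-\omega'\|_1,
\label{eq:source}
\end{equation}
with $\theta=1/2$. Here $\beta$ is the discount factor, and $c_0$ and $L_V$ are model constants recalled in Section~\ref{sec:conditions}.

\emph{With $\theta=1/2$ the assertion is false, so it cannot be proved as printed.} The Lipschitz lemma of \cite{KMK} supports $\theta=1$, and the factor $1/2$ enters without justification in the last estimate of the proof. We prove the theorem for $\theta=1$ and show that it fails for every $\theta<1$. This is therefore the strongest true statement of the form \eqref{eq:source}.

\subsection{Related Work}

\textbf{Partially observable restless bandits:} Threshold policies for two-state arms were studied in \cite{LiuZhao,Mate}. The $M$-state argument of \cite{KMK} has two separate parts. Monotonicity of the value function is taken from Lovejoy \cite[Proposition~1]{Lovejoy} and relies on the preservation of the MLR order by TP2 matrices. A second induction, based on $\ell_1$ contraction, gives a Lipschitz constant. A later paper by the same authors \cite{MKK} uses the same two lemmas for three-state arms in which the \emph{passive} advantage increases. These two papers are the closest earlier work. We keep their idea of bounding one continuation term by its sign and the other by its size.

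\textbf{Structure of value functions:} Our tools are classical. Smallwood and Sondik \cite{SS} represented finite-horizon values as maxima of linear functions of the belief. Propagating a class of functions through value iteration is surveyed in \cite{Koole}. Span and Lipschitz estimates appear in \cite[Section~6.6]{Puterman} and \cite{Hinderer}. First-order dominance has been used for fully observed and unobserved chains \cite{White}, for multi-state channel sensing \cite{OT}, and for restart problems \cite{APZ}.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A short proof:} Every value iterate is a maximum of linear functions whose coefficients are nondecreasing and have bounded span. This one fact controls both the sign and the size of the continuation terms (Theorem~\ref{thm:main}). The only outside result used is the convergence of discounted value iteration. TP2 matrices, the MLR order and monotone reward differences are not needed.

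\item \textbf{The sharp constant:} An explicit three-state arm attains our bounds for every discount factor and every pair of Dobrushin coefficients. It refutes \eqref{eq:source} for each $\theta<1$.

\item \textbf{Explicit conditions:} We obtain the birth--death theorem \cite[Theorem~2]{KMK} as stated, correct \cite[Proposition~1]{KMK}, and extend \cite[Theorem~1]{MKK} to any number of states.
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:decoupling} set up the problem. Section~\ref{sec:single} states the results, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in Appendices~\ref{app:lemma} and~\ref{app:main}. The other appendices treat its consequences and the example.

\section{Mathematical Model}
\label{sec:model}

We use the model of \cite{KMK}. An arm has states $0,\dots,M-1$, where $M\ge2$, and actions $a=0$ (passive) and $a=1$ (active). Action $a$ has reward vector $r^a\in\mathbb R^M$ and transition matrix $P^a$. Beliefs lie in
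\[
\Pi=\Big\{\omega\in\mathbb R^M:\ \omega_i\ge0,\ \sum_i\omega_i=1\Big\}.
\]
We write $P^a_i\in\Pi$ for row $i$ of $P^a$, $e_i$ for the point mass at $i$, and $\mathbf 1$ for the all-ones vector.

\subsection{Belief Update}

The active action shows the current state. This state is $i$ with probability $\omega_i$, and the next belief is then $P^1_i$. The passive action shows nothing, and the next belief is $(P^0)^{\mathsf T}\omega$. For a function $f$ on $\Pi$, the expected continuation values are thus
\[
\mathcal C_0f(\omega)=f\big((P^0)^{\mathsf T}\omega\big),\qquad
\mathcal C_1f(\omega)=\sum_i\omega_if(P^1_i).
\]

\subsection{Problem Formulation}

The controller has $N$ independent arms and may activate at most $B$ of them in each slot. It maximizes the expected total reward, discounted by $\beta\in(0,1)$.

\section{Decoupling of the Arms}
\label{sec:decoupling}

Lagrangian relaxation of the budget \cite{Whittle,KMK} leaves one problem per arm, in which the passive action earns an extra $\lambda$. All our results concern this problem, for an arbitrary fixed $\lambda\in\mathbb R$. Its value function $V^\lambda$ is the unique bounded fixed point of
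\[
Tf(\omega)=\max_{a\in\{0,1\}}\big\{\omega\cdot r^a+\lambda(1-a)+\beta\,\mathcal C_af(\omega)\big\}.
\]
Since $T$ is a $\beta$-contraction in the supremum norm, the iterates $V_n=T^n0$ converge uniformly to $V^\lambda$. We denote by $Q^\lambda(\omega,a)$ the expression in braces when $f=V^\lambda$.

\section{Restless Single-Armed Bandit}
\label{sec:single}

\textbf{First-Order Dominance:} We write $\omega\succeq\omega'$ if $\omega\cdot x\ge\omega'\cdot x$ for every nondecreasing vector $x$.

\textbf{Assumptions for Monotonicity:} Two assumptions suffice.

\begin{assum}[Monotone rewards]
\label{as:r}
The vectors $r^0$ and $r^1$ are nondecreasing.
\end{assum}

\begin{assum}[Ordered rows]
\label{as:P}
$P^a_j\succeq P^a_i$ for $a\in\{0,1\}$ and $i<j$.
\end{assum}

\begin{remark}
\label{rem:mlr}
This setting contains that of \cite{KMK}. The relation $\omega\succeq_{\rm MLR}\omega'$ means that $\omega_j\omega'_i\ge\omega_i\omega'_j$ for all $i<j$. It implies $\omega\succeq\omega'$, because
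\[
\omega\cdot x-\omega'\cdot x=\sum_{i<j}(\omega_j\omega'_i-\omega_i\omega'_j)(x_j-x_i).
\]
A stochastic matrix is TP2 exactly when $P_j\succeq_{\rm MLR}P_i$ for all $i<j$. Hence TP2 matrices satisfy Assumption~\ref{as:P}.
\end{remark}

\subsection{Activation Advantage and Threshold Policy}

Put $\delta_i=r^1_i-r^0_i$ and $\delta(\omega)=\sum_i\omega_i\delta_i$. The activation advantage $\Delta_\lambda=Q^\lambda(\cdot,1)-Q^\lambda(\cdot,0)$ satisfies
\begin{equation}
\Delta_\lambda=\delta-\lambda+\beta\big(\mathcal C_1V^\lambda-\mathcal C_0V^\lambda\big).
\label{eq:Delta}
\end{equation}
It is optimal to activate on the set $\{\Delta_\lambda\ge0\}$. If $\Delta_\lambda$ is nondecreasing for $\succeq$, this set is closed upwards for $\succeq$, and hence for the MLR order. We then call the policy an \emph{increasing threshold policy}.

\subsection{Span-Based Sufficient Conditions}
\label{sec:conditions}

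The half-spans of the rewards and the Dobrushin coefficients are
\[
\ell_a=\tfrac12\max_{i,j}|r^a_i-r^a_j|,\qquad
c_a=\tfrac12\max_{i,j}\|P^a_i-P^a_j\|_1\le1.
\]
We work with a constant $L$ that is at most the constant $L_V$ of \cite{KMK}:
\begin{equation}
L:=\max_a\frac{\ell_a}{1-\beta c_a}\ \le\ L_V:=\frac{\max_a\ell_a}{1-\beta\max_ac_a}.
\label{eq:L}
\end{equation}

For $s\ge0$, let
\[
K_s=\{x\in\mathbb R^M:\ 0\le x_j-x_i\le2s\ \text{ for all } i<j\}.
\]
Let $\mathcal F_s$ be the class of functions $f(\omega)=\max_{x\in X}\omega\cdot x$, where $X$ is a finite nonempty subset of $K_s$.

\begin{lemma}
\label{lem:class}
Let $f\in\mathcal F_s$.
\begin{enumerate}
\item[(i)] If $\omega\succeq\omega'$, then $0\le f(\omega)-f(\omega')\le s\|\omega-\omega'\|_1$.
\item[(ii)] Under Assumption~\ref{as:P}, $\mathcal C_af\in\mathcal F_{c_as}$ for $a\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
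Part (ii) is part (i) applied to pairs of rows. See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}[Monotonicity of the Activation Advantage]
\label{thm:main}
Let Assumptions~\ref{as:r} and~\ref{as:P} hold, let $\omega\succeq\omega'$, and put $d=\|\omega-\omega'\|_1$. Then
\begin{align}
\Delta_\lambda(\omega)-\Delta_\lambda(\omega')&\ge\delta(\omega)-\delta(\omega')-\beta c_0Ld,\label{eq:lower}\\
\Delta_\lambda(\omega)-\Delta_\lambda(\omega')&\le\delta(\omega)-\delta(\omega')+\beta c_1Ld.\label{eq:upper}
\end{align}
In particular, \eqref{eq:source} with $\theta=1$ implies $\Delta_\lambda(\omega)\ge\Delta_\lambda(\omega')$.
\end{theorem}

\begin{proof}
The operator $T$ maps $\mathcal F_L$ into itself. See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
By Remark~\ref{rem:mlr}, the last assertion contains \cite[Theorem~1]{KMK} with its constant corrected. By \eqref{eq:lower}, the printed value $\theta=1/2$ remains sufficient for arms with $L\le L_V/2$.
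\end{remark}

The condition can be checked on adjacent states. Let $m_\delta=\min_i(\delta_{i+1}-\delta_i)$.

\begin{proposition}[Explicit condition]
\label{prop:explicit}
If $m_\delta\ge0$ and $\omega\succeq\omega'$, then
\begin{equation}
\delta(\omega)-\delta(\omega')\ge\tfrac12m_\delta\|\omega-\omega'\|_1.
\label{eq:margin}
\end{equation}
Consequently, under Assumptions~\ref{as:r} and~\ref{as:P}, the condition $m_\delta\ge2\beta c_0L$ makes $\Delta_\lambda$ nondecreasing for $\succeq$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

\subsubsection{Special Cases and Interpretations}
The conditions in \cite{KMK,MKK} involve the $\ell_1$-diameter $D_\Gamma=2c_1$ of the rows of $P^1$.

\paragraph{Increasing active advantage}
The hypothesis of \cite[Proposition~1]{KMK} is $m_\delta\ge\beta L_VD_\Gamma$. Proposition~\ref{prop:explicit} proves that result whenever $c_0\le c_1$, and in particular when $P^0=P^1$. For $c_0>c_1$ it can fail; see Section~\ref{sec:counter}.

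\paragraph{Increasing passive advantage}
In \cite[Theorem~1]{MKK} it is assumed that $M=3$ and that
\[
\delta(\omega')-\delta(\omega)\ge\tfrac12\beta L_VD_\Gamma\|\omega-\omega'\|_1
\]
whenever $\omega\succeq_{\rm MLR}\omega'$. Its conclusion, $\Delta_\lambda(\omega)\le\Delta_\lambda(\omega')$, follows from \eqref{eq:upper} for every $M$.

\subsection{Threshold Conditions for Birth--Death Transitions}

Under action $a$, let the state move up by one with probability $p_a$, move down by one with probability $q_a$, and otherwise stay, where $p_a+q_a\le1$. A move out of $\{0,\dots,M-1\}$ is replaced by staying. Put $S_R=2\max_a\ell_a$.

\begin{theorem}
\label{thm:bd}
Suppose that a birth--death arm has nondecreasing rewards and that
\[
m_\delta\ge\frac{\beta}{1-\beta}S_R.
\]
Then $\Delta_\lambda$ is nondecreasing for $\succeq$, and an increasing threshold policy is optimal.
\end{theorem}

\begin{proof}
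See Appendix~\ref{app:bd}.
\end{proof}

This contains \cite[Theorem~2]{KMK}, with the same constant. The weaker Assumption~\ref{as:P} matters here, because these matrices need not be TP2. For $M\ge3$ and $p_a=q_a=1/2$, the leading $2\times2$ minor is $-1/4$.

\section{Numerical Illustrations}
\label{sec:example}

\subsection{An Exactly Solvable Arm with $M=3$}

Fix $\beta\in(0,1)$, $c_0,c_1,u\in[0,1]$ and $\varepsilon\ge0$. Take $\lambda=0$, $r^0=(0,0,0)$, $r^1=(\varepsilon,\varepsilon+u,\varepsilon+1)$, and
\[
P^0=\begin{pmatrix}1&0&0\\1-c_0&0&c_0\\1-c_0&0&c_0\end{pmatrix},\quad
P^1=\begin{pmatrix}1&0&0\\1&0&0\\1-c_1&0&c_1\end{pmatrix}.
\]
Both matrices are TP2, and $r^0$, $r^1$ and $r^1-r^0$ are nondecreasing. Thus all the assumptions of \cite{KMK} hold. The Dobrushin coefficients are $c_0$ and $c_1$, and $2L=1/(1-\beta c_1)$. Note that $e_2\succeq_{\rm MLR}e_1\succeq_{\rm MLR}e_0$.

\begin{proposition}[Sharpness]
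\label{prop:sharp}
For this arm,
\begin{equation}
\Delta_0(\omega)=\varepsilon+(u-2\beta c_0L)\,\omega_1+2L(1-\beta c_0)\,\omega_2.
\label{eq:example}
\end{equation}
Equality holds in \eqref{eq:lower} for $(\omega,\omega')=(e_1,e_0)$, and in \eqref{eq:upper} for $(\omega,\omega')=(e_2,e_1)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Failure of Smaller Constants}
\label{sec:counter}

Choose $\beta=3/4$ and $c_0=c_1=2/3$, so that $L=L_V=1$. Given $\theta\in[0,1)$, let $u=\theta$. The pair $(e_1,e_0)$ satisfies \eqref{eq:source} with equality, yet
\[
\Delta_0(e_1)-\Delta_0(e_0)=\theta-1<0.
\]
Hence no $\theta<1$ is valid.

For $\theta=u=1/2$ we have $m_\delta=1/2$, so by \eqref{eq:margin} the printed hypothesis holds for \emph{every} ordered pair of beliefs. With $\varepsilon=1/4$, the exact action values are
\[
\begin{array}{c|ccc}
\omega&e_0&e_1&e_2\\ \hline
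Q^0(\omega,1)&1&3/2&3\\
Q^0(\omega,0)&3/4&7/4&7/4
\end{array}
\]
The unique optimal actions at $e_0,e_1,e_2$ are active, passive and active. So the threshold structure itself fails.

Finally, take $c_1=0$ and $0\le u<\beta c_0$. Then $D_\Gamma=0$, so the hypothesis of \cite[Proposition~1]{KMK} holds. However, $\Delta_0(e_1)-\Delta_0(e_0)=u-\beta c_0<0$.

\section{Conclusion}
\label{sec:conclusion}

The threshold theorem follows from the invariance of one class of piecewise linear functions under the Bellman operator. The argument needs only nondecreasing rewards and stochastically ordered rows. It gives the condition of \cite{KMK} with the factor $1$ in place of $1/2$, and this factor cannot be lowered. The subsidy is fixed throughout, and we make no claim about indexability.

\appendices

\section{Proof of Lemma 1}
\label{app:lemma}

Write $f(\omega)=\max_{x\in X}\omega\cdot x$ with $X\subset K_s$.

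(i) Every entry of $x\in K_s$ is within $s$ of $m=(x_0+x_{M-1})/2$, and $(\omega-\omega')\cdot x=(\omega-\omega')\cdot(x-m\mathbf 1)$. Together with the definition of $\succeq$, this gives
\[
\omega'\cdot x\ \le\ \omega\cdot x\ \le\ \omega'\cdot x+s\|\omega-\omega'\|_1.
\]
Now maximize over $x\in X$.

(ii) For $i<j$ we have $P^a_j\succeq P^a_i$ and $\|P^a_j-P^a_i\|_1\le2c_a$. So (i) gives
\[
\big(g(P^a_0),\dots,g(P^a_{M-1})\big)\in K_{c_as}\quad\text{for all }g\in\mathcal F_s.
\]
For $a=1$ and $g=f$, this is the coefficient vector of the linear function $\mathcal C_1f$. Hence $\mathcal C_1f\in\mathcal F_{c_1s}$. For $a=0$ and $g(\omega)=\omega\cdot x$ with $x\in X$, it is the vector $P^0x$. Hence $\mathcal C_0f(\omega)=\max_{x\in X}\omega\cdot P^0x$ belongs to $\mathcal F_{c_0s}$. \qed

\section{Proof of Theorem 1}
\label{app:main}

Let $f\in\mathcal F_L$. The one-step payoff of action $a$ is linear in $\omega$, with coefficient vector $r^a+\lambda(1-a)\mathbf 1\in K_{\ell_a}$. By Lemma~\ref{lem:class}(ii), adding $\beta\,\mathcal C_af$ to it gives a member of $\mathcal F_{\ell_a+\beta c_aL}$. This class lies in $\mathcal F_L$, because $\ell_a+\beta c_aL\le L$ by \eqref{eq:L}. Since $\mathcal F_L$ is closed under finite maxima, $Tf\in\mathcal F_L$.

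Starting from $V_0=0$, we get $V_n\in\mathcal F_L$ for all $n$. Parts (ii) and (i) of Lemma~\ref{lem:class} then give
\[
0\le\mathcal C_aV_n(\omega)-\mathcal C_aV_n(\omega')\le c_aLd,\qquad a\in\{0,1\}.
\]
Let $n\to\infty$ and insert these bounds in \eqref{eq:Delta}. The lower bound for $a=1$ and the upper bound for $a=0$ give \eqref{eq:lower}. The other two give \eqref{eq:upper}. The last assertion follows from \eqref{eq:lower} and $L\le L_V$. \qed

\section{Proof of Proposition 1}
\label{app:explicit}

As in \cite{KMK}, we sum by parts. Put $t_k=\sum_{i\ge k}(\omega_i-\omega'_i)$. Then $t_0=t_M=0$, and $t_k\ge0$ because $\omega\succeq\omega'$. From $\omega_i-\omega'_i=t_i-t_{i+1}$ we get $\|\omega-\omega'\|_1\le2\sum_kt_k$ and
\[
\delta(\omega)-\delta(\omega')=\sum_{k=1}^{M-1}t_k(\delta_k-\delta_{k-1})\ge m_\delta\sum_kt_k.
\]
This proves \eqref{eq:margin}. The second assertion follows from \eqref{eq:lower}. \qed

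\section{Proof of Theorem 2}
\label{app:bd}

Let $x$ be nondecreasing. Put $g_i=x_{i+1}-x_i\ge0$ for $0\le i\le M-2$, and $g_{-1}=g_{M-1}=0$. Then $(P^ax)_i=x_i+p_ag_i-q_ag_{i-1}$, so for $0\le i\le M-2$,
\begin{multline*}
(P^ax)_{i+1}-(P^ax)_i\\
=q_ag_{i-1}+(1-p_a-q_a)g_i+p_ag_{i+1}\ge0.
\end{multline*}
Thus Assumption~\ref{as:P} holds. Since $c_0,c_1\le1$, we have $2\beta c_0L\le\beta S_R/(1-\beta)\le m_\delta$, and Proposition~\ref{prop:explicit} applies. \qed

\section{Proof of Proposition 2}
\label{app:sharp}

After either action, the belief lies on the edge $E=\{\omega\in\Pi:\omega_1=0\}$. So $T$ is also a contraction on bounded functions on $E$, and its fixed point there is the restriction of $V^0$.

Put $W(\omega)=\varepsilon/(1-\beta)+2L\omega_2$ on $E$, and note that $1+2\beta c_1L=2L$. With continuation value $W$, the two actions at any $\omega\in\Pi$ are worth
\begin{align*}
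\text{active:}&\quad\frac{\varepsilon}{1-\beta}+u\,\omega_1+2L\omega_2,\\
\text{passive:}&\quad\frac{\beta\varepsilon}{1-\beta}+2\beta c_0L(\omega_1+\omega_2).
\end{align*}
On $E$, the first expression equals $W$ and is at least the second. Hence $W=V^0$ on $E$, and the two expressions are $Q^0(\omega,1)$ and $Q^0(\omega,0)$ on all of $\Pi$. Their difference is \eqref{eq:example}. In particular,
\begin{align*}
\Delta_0(e_1)-\Delta_0(e_0)&=u-2\beta c_0L,\\
\Delta_0(e_2)-\Delta_0(e_1)&=2L-u=(1-u)+2\beta c_1L.
\end{align*}
Since $d=2$ for both pairs, these are the claimed equalities. \qed

\end{document}
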